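# THE NUMBER OF CONJUGATE GRADIENT STEPS WITH A CIRCULANT PRECONDITIONER, BEYOND THE WIENER CLASS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the conjugate gradient steps needed for a positive definite Toeplitz system $Ax=b$ of order $n$ with a circulant preconditioner. The count refers to exact arithmetic, the energy norm, and the worst right side. Suppose the symbol $f$ and its logarithm are integrable, and the preconditioner samples $f$ on a randomly shifted grid. Then the eigenvalues obey an exact sum rule, whose right side is the remainder $\Omega$ in Szegő's formula for $\log\det A$. At fixed accuracy and for large $\Omega$, the expected number of steps is at most $(1+o(1))\Omega/\log\Omega$, and this is sharp. For completely monotone diagonals and even $n$, the worst case is $(\frac14+o(1))\log n/\log\log n$ steps. That holds for T. Chan's circulant and, under a decay condition on $a_k-a_{k+1}$, for Strang's. If the diagonals are completely monotone and $a_k\sim ck^{-p}$ with $0<p\le1$, the count is bounded in $n$ for both circulants, and the limiting convergence factor is exactly $\tan(\pi(1-p)/4)$.

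**Key words.** Toeplitz, circulant, conjugate gradient, Szegő limit theorem, completely monotone, long memory

**AMS(MOS) subject classification.** 65F

## 1. Introduction.

Let $A$ be the positive definite Toeplitz matrix of order $n$ with entries $a_{j-k}$. The $a_k$ are the Fourier coefficients of a function $f\ge0$, the ***symbol***. Strang [1] proposed to solve $Ax=b$ by conjugate gradients, preconditioned by a circulant $C$. One step costs $O(n\log n)$ operations, so everything depends on the number of steps.

R. Chan and Strang [2] studied that number for positive symbols in the Wiener class $\sum|a_k|<\infty$. They showed that the eigenvalues of $C^{-1}A$ cluster at 1. They also identified the limits of the outliers as pairs $1/(1\pm\rho_i)$, where the $\rho_i$ are the singular values of a Hankel matrix built from a phase function of $f$.

Two questions remained. Their theorems describe the limit $n\to\infty$ for one fixed symbol, and they hoped for a theory of the finite case. Their experiments with $a_k=(k+1)^{-p}$ also went far outside the Wiener class. Even at $p=.01$ the step count seemed not to grow with $n$, and they had no proof.

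Later work treated one kind of singularity at a time. Clustering persists for positive continuous symbols [3], while a jump produces on the order of $\log n$ outliers [4]. Finitely many zeros can be handled by sampling $f$ on a shifted grid [5] or by smoothing it [6]. For the power singularities of long memory time series, the analysis in [7], [8] gives $O(\log^{3/2}n)$ steps with the circulant of T. Chan [9].

This paper proves three results.

1. *A bound for every $n$ and every symbol with $f$ and $\log f$ integrable.* It applies to a randomly shifted version of the preconditioner in [5]. It requires no smoothness, no upper or lower bound on $f$, and no information about zeros. Its leading constant is best possible.
2. *The exact worst case for completely monotone diagonals.* This class contains the geometric and power law examples of [2], and the matrix may change arbitrarily with $n$. At fixed accuracy the answer is asymptotic to $\log n/(4\log\log n)$, for T. Chan's circulant and, under condition (7) below, for Strang's.
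3. *The answer for power laws.* For completely monotone $a_k\sim ck^{-p}$ with $0<p\le1$, the step count is indeed bounded in $n$. For $p<1$, however, the limiting convergence is only linear, and we find its rate.

*Note.* Several tools are borrowed. Kaporin [10] bounded conjugate gradient errors by the trace and determinant of $C^{-1}A$. We use the trace of its inverse, so that a large outlier is charged only its logarithm. Removing outliers by linear factors is standard [11]. The use of a rank one Lyapunov equation to prescribe Hankel eigenvalues comes from balanced realizations [12], [13]. Related displacement equations give the singular value bounds in [14], [15]. Power's theory of Hankel operators with discontinuous symbols [16] suggests the interval of spectrum in our third result.

Throughout, arithmetic is exact. The letter $M$ denotes a constant that may change from line to line. It is absolute except in §9, where it may depend on the sequence $a_k$.

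## 2. Three circulants and the main theorems.

Let $e_q$ be the error after $q$ steps from $x_0=0$. By a theorem of Greenbaum [17], the usual polynomial bound is attained:

$$E_q:=\max_{b\ne0}\frac{\|e_q\|_A}{\|e_0\|_A}=\min_{\deg P\le q,\ P(0)=1}\ \max_\lambda|P(\lambda)|. \tag{1}$$

Here $\lambda$ runs over the eigenvalues of $C^{-1}A$. For $0<\varepsilon<1$, the ***step count*** $N(\varepsilon)$ is the least $q$ with $E_q\le\varepsilon$. We write $\ell=\log(2/\varepsilon)$.

For a shift $0\le\phi<2\pi$, put $\theta_j=(\phi+2\pi j)/n$, where $j$ runs over $n$ consecutive integers. The vectors $w_j=n^{-1/2}(e^{-i(k+1/2)\theta_j})_{k=0}^{n-1}$ are orthonormal. The ***shifted circulant*** is

$$C_\phi=\sum_j f(\theta_j)\,w_jw_j^*. \tag{2}$$

A diagonal unitary scaling makes it an ordinary circulant, so it is inverted by the FFT. It requires $n$ values of $f$. Its performance is governed by the ***Szegő remainder***

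$$\Omega=\Omega_n(f)=\log\det A-\frac n{2\pi}\int_0^{2\pi}\log f\,d\theta. \tag{3}$$

We measure the distance of an eigenvalue from 1 by $h(\lambda)=\lambda^{-1}-1+\log\lambda\ge0$.

**THEOREM 1.** *Let $f$ and $\log f$ be integrable. Take $C=C_\phi$, with $\phi$ uniformly distributed.*

(a) *For every $n$, the eigenvalues of $C^{-1}A$ satisfy*

$$\mathbb E\sum_j h(\lambda_j)=\Omega. \tag{4}$$

(b) *For every $n$ and $\varepsilon$,*

$$\mathbb E\,N(\varepsilon)\le1+M\,\frac{\Omega+\ell}{1+|\log(\Omega/\ell)|}, \tag{5}$$

*where the fraction is zero if $\Omega=0$. As $\Omega/\ell\to\infty$, we have $\mathbb E\,N(\varepsilon)\le(1+o(1))\,\Omega/\log(\Omega/\ell)$.*

(c) *For fixed $\varepsilon$ there are pairs $(f,n)$ with $\Omega\to\infty$ and $N(\varepsilon)\ge(1-o(1))\,\Omega/\log\Omega$ for every $\phi$.*

The other two circulants use only the entries of $A$. For these we take $A$ real, $n=2m\ge4$, $\phi=0$, and $-m<j\le m$. ***Strang's circulant*** has first column $a_0,\dots,a_m,\dots,a_1$. ***T. Chan's circulant*** has eigenvalues $w_j^*Aw_j$.

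We call the diagonals ***completely monotone*** if

$$a_k=\int_{[0,1)}t^{|k|}\,d\mu(t) \tag{6}$$

for a finite positive measure $\mu\ne0$, with $0^0=1$. By Hausdorff's theorem these are the nonzero sequences that tend to zero and whose successive differences alternate in sign. For Strang's circulant, Theorem 2 also assumes that

$$a_n-a_{n+1}\le(1-\gamma)(a_m-a_{m+1}),\qquad 0<\gamma<1. \tag{7}$$

**THEOREM 2.** *Let the diagonals be completely monotone. Let $C$ be T. Chan's circulant and put $\gamma=\frac34$, or let $C$ be Strang's circulant and assume* (7). *Then for every integer $k\ge1$,*

$$N(\varepsilon)\le k+2+2\gamma^{-1/2}(2n)^{1/(4k)}\,\ell. \tag{8}$$

*For fixed $\varepsilon$ and $\gamma$, and for either circulant, the maximum of $N(\varepsilon)$ over these matrices is*

$$\Big(\frac14+o(1)\Big)\frac{\log n}{\log\log n}\qquad\text{as }n\to\infty.$$

**THEOREM 3.** *Fix a completely monotone sequence with $a_k\sim ck^{-p}$, where $c>0$ and $0<p\le1$. Put $\rho=\cos(\pi p/2)$. Let $C$ be Strang's or T. Chan's circulant.*

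(a) *For $0<x<\rho$, the number of eigenvalues of $C^{-1}A$ above $1/(1-x)$ and the number below $1/(1+x)$ are each asymptotic to*

$$\pi^{-2}\operatorname{arccosh}(\rho/x)\,\log n. \tag{9}$$

*For $\rho<x<1$, both numbers are bounded in $n$.*

(b) *For every $\varepsilon$, the step count is bounded in $n$. Moreover,*

$$\lim_{q\to\infty}\Big(\sup_nE_q\Big)^{1/q}=\lim_{q\to\infty}\Big(\liminf_{n\to\infty}E_q\Big)^{1/q}=\tan\frac{\pi(1-p)}4. \tag{10}$$

Theorem 1 is proved in §§3–4, Theorem 2 in §§5–8, and Theorem 3 in §9.

## 3. The sum rule and the rate of convergence.

As $\phi$ varies, the points $\theta_j$ sweep out the circle exactly once. Averaging (2) and its log determinant therefore gives

$$\mathbb E\,C_\phi=A,\qquad \mathbb E\log\det C_\phi=\frac n{2\pi}\int_0^{2\pi}\log f\,d\theta.$$

The matrix $C_\phi$ is positive definite for almost every $\phi$, and

$$\sum_j h(\lambda_j)=\operatorname{tr}(A^{-1}C_\phi)-n+\log\det A-\log\det C_\phi.$$

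Taking expectations proves (4). Notice that the mean of $\sum(\lambda_j^{-1}-1)$ is zero. This is a finite form of the limiting relation $1/\lambda_-+1/\lambda_+=2$ in [2].

To turn (4) into a step count, recall the Chebyshev polynomial of degree $q$ for an interval $[\alpha,\beta]$ with $\alpha>0$, normalized by $P(0)=1$. Its maximum on that interval is $\chi_q(\beta/\alpha)$, where

$$\chi_q(\kappa)=\frac1{\cosh(2q\operatorname{artanh}\kappa^{-1/2})}\le2e^{-2q/\sqrt\kappa}. \tag{11}$$

**LEMMA 1.** *Put $D=\sum h(\lambda_j)$. If $0<\alpha\le\frac16$, $\beta\ge e^2$, and $0<\eta\le\frac12$, then*

$$N(\varepsilon)\le1+\frac D{\log\beta-1}+2\alpha D+\frac12\sqrt{\frac\beta\alpha}\Big(\ell+2\alpha D\log\frac\beta\alpha\Big), \tag{12}$$

$$N(\varepsilon)\le1+\frac{MD}{\eta^2}+\frac{\ell+MD}{\log(1/\eta)}. \tag{13}$$

*Proof.* For (12), include a factor $1-x/\lambda$ for each eigenvalue outside $[\alpha,\beta]$. At most $D/(\log\beta-1)$ eigenvalues exceed $\beta$, and their factors are bounded by 1 on the interval.

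For an eigenvalue below $\alpha$, put $y=1/\lambda>6$. Then $h(\lambda)\ge y/2$. Hence these $y$ add up to at most $2D$, and there are at most $2\alpha D$ of them. On the interval, each factor is bounded by $\beta y$. Since $\alpha y>1$ and $\log(\beta/\alpha)>1$,

$$\log(\beta y)=\log(\beta/\alpha)+\log(\alpha y)\le\alpha y\log(\beta/\alpha).$$

The product of these factors is therefore at most $\exp(2\alpha D\log(\beta/\alpha))$. A Chebyshev factor now gives (12), by (11).

For (13), remove the eigenvalues with $|\lambda-1|>\eta$. Each has $h(\lambda)\ge\eta^2/M$. On $[1-\eta,1+\eta]$ its factor is bounded by $\max(1,3/(2\lambda)-1)$. This equals 1 for $\lambda\ge\frac34$, and it is at most $e^{Mh(\lambda)}$ for $\lambda<\frac34$. Multiplying by $(1-x)^k$ gives a polynomial bounded by $e^{MD}\eta^k$ on the spectrum. ∎

*Proof of Theorem* 1(b). If $\Omega=0$, then almost surely every eigenvalue is 1. Otherwise put $u=\Omega/\ell$. Both bounds in Lemma 1 are affine in $D$, so taking expectations replaces $D$ by $\Omega$.

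For large $u$, use (12) with $\alpha=1/u$ and $\beta=u/\log^6u$. The term $\Omega/(\log\beta-1)$ is $(1+o(1))\Omega/\log u$, and the other terms are $O(\Omega/\log^2u)$.

For $u\le\frac1{16}$, use (13) with $\eta=u^{1/4}$. This gives $1+M\ell/\log(1/u)$. In the remaining bounded range of $u$, use (12) with $\alpha=\frac16$ and $\beta=e^2$. ∎

## 4. Consequences, and the sharpness of the bound.

Every estimate for a Toeplitz determinant now becomes an estimate for conjugate gradients.

*Example* 1. Szegő's first limit theorem says that $\Omega_n=o(n)$ whenever $f$ and $\log f$ are integrable [18]. For every such symbol and fixed $\varepsilon$, (5) gives

$$\mathbb E\,N(\varepsilon)=o(n/\log n).$$

Given the entries and the samples of $f$, the expected work is $o(n^2)$. The logarithm in the denominator of (5) is just enough to pay for the FFT.

*Example* 2. The remainders $\Omega_n$ increase to $\sum_{k\ge1}k|\widehat{\log f}(k)|^2$. This is the strong Szegő theorem in its general form [18, Chap. 6]. When the sum is finite, $\mathbb E\,N(\varepsilon)=O(\ell/\log\ell)$ as $\varepsilon\to0$, uniformly in $n$. Convergence is then superlinear, although $f$ and $1/f$ may both be unbounded.

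*Example* 3. Let $f=f_0\prod_j|e^{i\theta}-z_j|^{2\alpha_j}$, with $f_0$ smooth and positive, $|z_j|=1$, $\alpha_j>0$, and $\alpha=\sum\alpha_j<\infty$. The zeros may even be dense on the circle.

Heine's formula expresses $\det A(f)$ as the mean of $f(\vartheta_1)\cdots f(\vartheta_n)$ under a rotation invariant probability measure that does not depend on $f$ [18]. The Schwarz inequality and the convexity of the exponential give

$$(\det A(f))^2\le\det A(f_0^2)\,\det A(|1-e^{i\theta}|^{4\alpha}).$$

The last determinant is $O(n^{4\alpha^2})$ [19], and $\log f$ has the same mean as $\log f_0$. Hence $\Omega_n=O(\log n)$. At fixed accuracy the expected count is $O(\log n/\log\log n)$.

For lower bounds we use Lagrange interpolation at zero. If $\lambda_0,\dots,\lambda_q$ are distinct eigenvalues, then (1) gives

$$E_q\ge\Big(\sum_{i=0}^q\ \prod_{j\ne i}\frac{\lambda_j}{|\lambda_j-\lambda_i|}\Big)^{-1}. \tag{14}$$

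At the ***Chebyshev points*** $\lambda_i=\alpha+(\beta-\alpha)\sin^2(\pi i/2q)$, the right side equals $\chi_q(\beta/\alpha)$. The reason is that the Chebyshev values and the Lagrange weights both alternate in sign.

*Proof of Theorem* 1(c). Take the Chebyshev points for $\alpha=1/(q\log\log q)$ and $\beta=q$. Then $\chi_q(\beta/\alpha)\to1$. The numbers $y_i=1/\lambda_i$ have sum $O(q\log\log q)$, because $\lambda_i\ge(\beta-\alpha)i^2/q^2$.

Add $n-q-1$ equal numbers so that $y_0,\dots,y_{n-1}$ have mean 1. For $n$ large enough the new numbers are positive, and they contribute at most 1 to $\sum h(1/y_j)$. That sum is then at most $(1+o(1))q\log q$, and it tends to infinity.

By Lyapunov's convexity theorem, $[0,2\pi)$ can be partitioned into $n$ sets over which the vector $(e^{ik\phi/n})_{|k|<n}$ has equal integrals. For $\phi$ in the $r$th set, define $f(\theta_j)=y_{j+r}$, with indices modulo $n$. Summing over $r$ first shows that $a_0=1$ and $a_k=0$ for $0<|k|<n$.

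Thus $A=I$, and for every $\phi$ the eigenvalues of $C_\phi^{-1}A$ are the $1/y_j$. By (4), $\Omega\le(1+o(1))q\log q$. By (14), $N(\varepsilon)>q$ for large $q$. ∎

That symbol is artificial. Section 8 gives positive rational symbols that come within a factor 2 of the same bound.

## 5. The finite eigenvalue problem.

We turn to completely monotone diagonals, beginning with a single term $a_k=t^{|k|}$. Put

$$\tau=\frac{1-t}{1+t},\qquad c_j=\cos\frac{\theta_j}2,\qquad s_j=\sin\frac{\theta_j}2,\qquad \Delta_j(\tau)=c_j^2\tau^2+s_j^2.$$

Then $t\le e^{-2\tau}$ and $1-t^n\le2n\tau$. The symbol is the Poisson kernel, with values $f_t(\theta_j)=\tau/\Delta_j(\tau)$.

The $j,k$ entry of $C_\phi$ is $\sum_la_{j-k+ln}e^{il\phi}$. Let $u=(t^{k+1/2})_{k=0}^{n-1}$, and let $J$ reverse the order of components. Summing the geometric series gives

$$C_\phi-A=X+X^*,\qquad X=\frac{e^{i\phi}}{1-e^{i\phi}t^n}\,u(Ju)^T.$$

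Another geometric sum gives

$$w_j^*u=\frac{\sqrt{1-\tau^2}\,(1-e^{i\phi}t^n)(\tau c_j+is_j)}{2\sqrt n\,\Delta_j(\tau)},\qquad w_j^*Ju=e^{i\phi}\,\overline{w_j^*u}.$$

Therefore

$$w_j^*Aw_l=f_t(\theta_j)\delta_{jl}-\frac{1-\tau^2}{2n}\,\frac{\operatorname{Re}\big[(1-e^{i\phi}t^n)(\tau c_j+is_j)(\tau c_l+is_l)\big]}{\Delta_j(\tau)\Delta_l(\tau)}. \tag{15}$$

For $\phi=0$ the real part is $(1-t^n)(\tau^2c_jc_l-s_js_l)$. In that case the diagonal entry of $C_0$ also gives the identity

$$\frac1n\sum_j\frac\tau{\Delta_j(\tau)}=\frac{1+t^n}{1-t^n}=:g(\tau). \tag{16}$$

Now let $\mu$ have masses $\mu_1,\dots,\mu_d$ at points $t_i\in(0,1)$, and a mass $\mu_0\ge0$ at zero. Scale it so that $f(\pi)=\mu_0+\sum\mu_i\tau_i=1$. Define

$$T=\operatorname{diag}(\tau_i),\qquad v_i^2=\mu_i\tau_i(1-\tau_i^2),\qquad Z=(T^2+vv^T)^{1/2}. \tag{17}$$

Since $\tau/\Delta_j-\tau=c_j^2\tau(1-\tau^2)/\Delta_j$, we have

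$$f(\theta_j)=1+c_j^2\,v^T\Delta_j(T)^{-1}v.$$

The square root is operator monotone, so $T\le Z$. The condition $\mu_0\ge0$ says that $v^T(I-T^2)^{-1}v\le1$, which is equivalent to $Z\le I$.

Conversely, take real symmetric matrices with $0<T<I$, $0<Z\le I$, and $Z^2-T^2=vv^T$. After $T$ is diagonalized orthogonally, (17) defines a completely monotone sequence.

**THEOREM 4.** *For a finitely supported $\mu$ as above, the eigenvalues of $C_0^{-1}A$ different from 1 are, with multiplicity, the eigenvalues different from 1 of the two problems*

$$\big(T+Zg(Z)\big)y=\lambda\big(T+Tg(T)\big)y, \tag{18}$$

$$\big(T^{-1}+Z^{-1}g(Z)\big)y=\lambda\big(T^{-1}+T^{-1}g(T)\big)y. \tag{19}$$

*In* (18) *every $\lambda\ge1$, and in* (19) *every $\lambda\le1$.*

*Proof.* Put $y_j=\Delta_j(T)^{-1}v/\sqrt{f(\theta_j)}$. Let $Y_-$ and $Y_+$ have rows $n^{-1/2}s_jy_j^T$ and $n^{-1/2}c_jy_j^T$. Let $\Gamma_-$ and $\Gamma_+$ be the matrices on the right sides of (18) and (19). Since $1+g=2/(1-t^n)$, formula (15) says that in the basis $w_j$,

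$$C_0^{-1/2}AC_0^{-1/2}=I+Y_-\Gamma_-^{-1}Y_-^T-Y_+\Gamma_+^{-1}Y_+^T. \tag{20}$$

Symmetry in $j$ gives $Y_-^TY_+=0$. Because $\Delta_j(Z)=\Delta_j(T)+c_j^2vv^T$, the Sherman–Morrison formula gives

$$c_j^2y_jy_j^T=\Delta_j(T)^{-1}-\Delta_j(Z)^{-1},\qquad s_j^2y_jy_j^T=Z^2\Delta_j(Z)^{-1}-T^2\Delta_j(T)^{-1}.$$

The second identity follows from the first when $c_j\ne0$, and it is (17) when $c_j=0$. Average over $j$ and use (16):

$$Y_+^TY_+=T^{-1}g(T)-Z^{-1}g(Z),\qquad Y_-^TY_-=Zg(Z)-Tg(T).$$

Finally, $Y\Gamma^{-1}Y^T$ and $\Gamma^{-1}Y^TY$ have the same nonzero eigenvalues. ∎

*Remark.* Fix $\mu$ and let $n\to\infty$, so that $g\to1$. The eigenvalues in (18) and (19) tend to $1/(1-\rho_i)$ and $1/(1+\rho_i)$, where

$$(Z-T)y=\rho_i\,(Z+T)y. \tag{21}$$

These are the pairs found in [2]. The same limits hold for $C_\phi$, uniformly in $\phi$. Indeed, (15) still expresses the correction to $I$ through the $2d$ columns of $[Y_-\ Y_+]$. The middle matrix has the same limit, since $t^n\to0$. The Gram matrix of the columns also has the same limit, since its entries are Riemann sums of the same continuous functions.

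## 6. Repulsion of the outlying eigenvalues.

Because $Z^2-T^2$ has rank one, the numbers $\rho_i$ cannot crowd together. We use a consequence of Cauchy's determinant formula. If $S_{ij}=z_iz_j/(\rho_i+\rho_j)$, with distinct positive $\rho_i$ and nonzero $z_i$, then

$$S_{ii}(S^{-1})_{ii}=\prod_{j\ne i}\Big(\frac{\rho_i+\rho_j}{\rho_i-\rho_j}\Big)^2. \tag{22}$$

**LEMMA 2.** *Let $T$ and $Z$ be real positive definite matrices with $Z^2-T^2=vv^T$. For every positive eigenvalue $\rho_i$ of* (21), *the product in* (22) *is at most $\operatorname{cond}(Z+T)$. The eigenvalues $\zeta_1\ge\zeta_2\ge\cdots\ge1$ of $T^{-1}Z$ satisfy*

$$\prod_{j\ge2}\zeta_j^2\le\operatorname{cond}(Z+T).$$

*Proof.* Put $S=Z+T$ and $R=S^{-1/2}(Z-T)S^{-1/2}$. The eigenvalues of $R$ are the $\rho_i$, and they lie in $[0,1)$. From $(Z-T)S+S(Z-T)=2vv^T$ we obtain

$$RS+SR=zz^T,\qquad z=\sqrt2\,S^{-1/2}v.$$

In an orthonormal eigenbasis of $R$, this reads $(\rho_i+\rho_j)S_{ij}=z_iz_j$.

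Take the principal submatrix of $S$ on which $\rho_i>0$. It is positive definite, so those $\rho_i$ are distinct and those $z_i$ are nonzero. For this submatrix the left side of (22) is at most $\operatorname{cond}S$. Indices with $\rho_j=0$ contribute factors equal to 1.

For the last assertion we may assume that the largest eigenvalue $\rho_1$ is positive. Then $\zeta_j=(1+\rho_j)/(1-\rho_j)\le(\rho_1+\rho_j)/(\rho_1-\rho_j)$. ∎

The matrix $Z+T$ may be arbitrarily ill conditioned. In the finite problem, however, $g$ cuts off all scales below $1/n$.

**LEMMA 3.** *For finitely supported $\mu$ and every $k\ge1$, at most $k$ eigenvalues of $C_0^{-1}A$ exceed $\sqrt5\,(2n)^{1/(2k)}$.*

*Proof.* The term $j=0$ in (16) gives $\tau g(\tau)\ge1/n$. Also $\tau g(\t)\le\tau\coth n\tau\le\tau+1/n$. Put $T'=(T^2+n^{-2}I)^{1/2}$ and $Z'=(Z^2+n^{-2}I)^{1/2}$. Then

$$T+Tg(T)\ge T',\qquad T+Zg(Z)\le2Z+n^{-1}I\le\sqrt5\,Z'.$$

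By the minimax principle, the ordered eigenvalues of (18) are at most $\sqrt5$ times those of $T'^{-1}Z'$. Now $Z'^2-T'^2=vv^T$ and $\operatorname{cond}(Z'+T')\le\sqrt{n^2+1}\le2n$. Lemma 2 gives $\zeta_{k+1}^{2k}\le2n$. ∎

## 7. The circulants of Strang and T. Chan.

Next we compare the two classical circulants with $C_0$. Write $\sigma_j$ for the eigenvalue of $C$ belonging to $w_j$.

**LEMMA 4.** *For completely monotone diagonals, both circulants satisfy $0<C\le7A$. Under the hypotheses of Theorem 2, $\sigma_j\ge\gamma f(\theta_j)$ for all $j\ne0$.*

*Proof.* Both circulants depend linearly on $\mu$.

*Strang's circulant.* For $a_k=t^{|k|}$, Strang and Edelman [20] showed that every eigenvalue of $C^{-1}A$ is one of $1$, $1/(1\pm t)$, $1/(1\pm t^m)$; see also [2, §2]. Thus $C\le2A$, and integration extends this to every $\mu$. Summing the tail of the geometric series gives

$$\sigma_j=\int f_t(\theta_j)\big(1-(-1)^jt^m\big)\,d\mu>0. \tag{23}$$

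For $j\ne0$ we have $|s_j|\ge1/m$. With $t=e^{-2y}$,

$$G(t):=\frac{f_t(\theta_j)}{(1-t)t^m}=\frac{e^{(2m+1)y}\cosh y}{2(\sinh^2y+s_j^2)}.$$

Using $\cosh y\le1+\sinh y$, we find that the logarithmic derivative in $y$ is at least $2m-1-1/|s_j|\ge0$. Hence $G$ and $1-t^m$ both decrease with $t$.

Apply Chebyshev's integral inequality to these two functions and the measure $(1-t)t^md\mu$. The mean of $1-t^m$ under that measure is at least $\gamma$, by (7). Therefore

$$\int f_t(\theta_j)(1-t^m)\,d\mu\ge\gamma\int f_t(\theta_j)\,d\mu.$$

A mass at $t=0$ satisfies this inequality separately. Together with (23), this proves the lower bound.

*T. Chan's circulant.* It suffices to treat a single $t\in(0,1)$. The diagonal of (15) gives

$$\frac{\sigma_j}{f_t(\theta_j)}-1=\frac{(1-\tau^2)(1-t^n)}{2n\tau}\cdot\frac{s_j^2-\tau^2c_j^2}{s_j^2+\tau^2c_j^2}. \tag{24}$$

In absolute value this is at most $\min(1,1/(2n\tau))$. For $j\ne0$ it can be negative only if $\tau>|s_j|\ge2/n$. Hence $\frac34\le\sigma_j/f_t(\theta_j)\le2$ for $j\ne0$.

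It remains to bound $C$ by $A$. Here $d=1$ and $Z=1$. The matrix (20) is at least $I-zz^T$, where $zz^T$ is its last term. By (19), and by the entry $j=l=0$ of (20),

$$1-\|z\|^2=\frac{1-t^n}{1+t}\ge\tfrac25\min(1,n\tau),\qquad 1-z_0^2=\frac{w_0^*Aw_0}{f_t(0)}\le\min(1,n\tau).$$

Write a vector as $y=(y_0,y')$, and minimize over $y_0$. This gives

$$y^*(I-zz^T)y\ge\frac{1-\|z\|^2}{1-z_0^2}\,\|y'\|^2\ge\tfrac25\|y'\|^2.$$

Thus $\sum_{j\ne0}f_t(\theta_j)w_jw_j^*\le\frac52A$, and the part of $C$ with $j\ne0$ is at most $5A$.

Finally, $\sigma_0$ is the average row sum of $A$. It does not exceed the row sum of Strang's circulant, because the $a_k$ decrease. Hence $\sigma_0w_0w_0^*\le2A$. ∎

*Proof of the upper bounds in Theorem* 2. By Gauss quadrature, replace $\mu$ by a finitely supported measure on $[0,1)$ with the same $a_0,\dots,a_{n+1}$. This leaves $A$, $C$, and (7) unchanged.

We have $C\ge\gamma C_0$ on the hyperplane orthogonal to $w_0$. By Lemma 3 and the minimax principle, at most $k+1$ eigenvalues of $C^{-1}A$ exceed

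$$\beta=\sqrt5\,\gamma^{-1}(2n)^{1/(2k)}.$$

None is below $\frac17$. Remove the large ones by linear factors, and use (11) on $[\frac17,\beta]$. Since $\frac12(7\sqrt5)^{1/2}<2$, we obtain (8).

Now choose the least $k$ with $(2n)^{1/(4k)}\le\log n/(\log\log n)^2$. Then $k\sim\log n/(4\log\log n)$, and the last term in (8) is $o(k)$. ∎

## 8. The slowest matrices.

For the lower bound we run the proof of Lemma 2 backward, placing the outliers at Chebyshev points.

Let $q$ be large and put $\kappa=q^2\log q$. Let $\lambda_0,\dots,\lambda_q$ be the Chebyshev points of $[2,2\kappa]$. Set $\rho_i=1-1/\lambda_i\in[\frac12,1)$ and $R=\operatorname{diag}(\rho_i)$. Define

$$S_{ij}=\frac1{(q+1)(\rho_i+\rho_j)},\qquad T=\tfrac12S^{1/2}(I-R)S^{1/2},\qquad Z=\tfrac12S^{1/2}(I+R)S^{1/2}.$$

The Cauchy matrix $S$ is positive definite, and its row sums are at most 1. Therefore $0<T<Z\le I$. Moreover,

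$$Z^2-T^2=\tfrac12S^{1/2}(RS+SR)S^{1/2}$$

is positive semidefinite of rank one. By §5, this pair defines a completely monotone sequence. The eigenvalues of (21) are exactly the chosen $\rho_i$.

We must find how large $n$ has to be before these eigenvalues appear. The Chebyshev points of $[-1,1]$ satisfy $\prod_{j\ne i}|x_i-x_j|\ge q2^{1-q}\ge2^{-q}$. Since $|\rho_i-\rho_j|\ge|\lambda_i-\lambda_j|/(4\kappa^2)$,

$$\prod_{j\ne i}\frac{\rho_i+\rho_j}{|\rho_i-\rho_j|}\le\Big(\frac{16\kappa^2}{\kappa-1}\Big)^q\le(32\kappa)^q.$$

Formula (22) now bounds the trace of $S^{-1}$. Together with $T\ge S/(4\kappa)$, it gives

$$\|T^{-1}\|\le L_q:=8\kappa(q+1)^2(32\kappa)^{2q},\qquad \log L_q=(4+o(1))\,q\log q. \tag{25}$$

Suppose that $n\ge q^4L_q$. On the spectra of $T$ and $Z$ we then have $1\le g\le1+q^{-4}$. The eigenvalues of (18) are therefore $\lambda_i(1+O(q^{-4}))$.

On the support of $\mu$, both $t^m$ and $1/(n\tau)$ are at most $q^{-4}$. By (23) and (24), either circulant lies between $(1-q^{-4})C_0$ and $(1+q^{-4})C_0$. Thus $C^{-1}A$ also has eigenvalues $\lambda_i(1+O(q^{-4}))$. The bound on $t^m$ shows in addition that (7) holds for any fixed $\gamma<1$, once $q$ is large.

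The gaps between the $\lambda_i$ are at least $\kappa/(Mq^2)$. The perturbation therefore changes each factor in (14) by $1+O(q^{-2})$, and

$$E_q\ge(1-O(1/q))\,\chi_q(\kappa)\longrightarrow1.$$

Given $n$, take the largest $q$ with $q^4L_q\le n$. By (25), $q\sim\log n/(4\log\log n)$. This completes the proof of Theorem 2. ∎

The worst case thus has an abrupt threshold. For any fixed $\delta\in(0,\frac14)$, the worst error ratio tends to 1 after $(\frac14-\delta)\log n/\log\log n$ steps. It tends to 0 after $(\frac14+\delta)\log n/\log\log n$ steps.

*Remark.* The same rational symbols test Theorem 1. Fix $q$ and let $n\to\infty$. By (4) and the remark in §5,

$$\Omega_n\to-\sum_i\log(1-\rho_i^2)\le(q+1)\log2\kappa=(2+o(1))\,q\log q.$$

For large $q$ and then large $n$, (14) gives $N(\varepsilon)\ge(\frac12-o(1))\Omega_n/\log\Omega_n$ for every shift $\phi$.

## 9. Power laws.

We now prove Theorem 3. The idea is that on a logarithmic frequency scale, $C^{-1}A-I$ becomes a convolution on an interval of length about $\log n$.

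*The measure.* Regard $\mu$ as a measure in the variable $\tau\in(0,1]$. Since $-\log t\sim2\tau$, Karamata's Tauberian theorem [21, §XIII.5] turns $a_k\sim ck^{-p}$ into $\mu((0,y])\sim c'y^p$ as $y\to0$. Scale $A$ so that $c'=1$.

Then $\mu((0,y])\le My^p$ for all $y>0$. As $s\to0$, the measures $s^{-p}\mu(s\,dy)$ converge vaguely on $(0,\infty)$ to $py^{p-1}dy$.

Write $s=\sin(\theta/2)$, $c=\cos(\theta/2)$, and $\Delta=c^2\tau^2+s^2\ge\frac12(\tau^2+s^2)$. Summing over dyadic intervals in $\tau$ allows us to replace $d\mu$ by $M\tau^{p-1}d\tau$ in the upper estimates below. The same sums control the tails when we pass to limits.

For $p<1$ we have $\int_0^\infty y^p(1+y^2)^{-1}dy=\pi/(2\rho)$. Since $f=\int\tau\Delta^{-1}d\mu$,

$$\frac{s^{p-1}}{f(\theta)}\to\frac{2\rho}{\pi p}\qquad(\theta\downarrow0). \tag{26}$$

This also holds for $p=1$, when $\rho=0$ and $f(\theta)\to\infty$. In both cases $f\ge\theta^{p-1}/M$ on $(0,\pi]$.

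*The kernels.* Let $B$ have entries $w_j^*Aw_l/\sqrt{f(\theta_j)f(\theta_l)}$, for $0<|j|,|l|<m$. By (15), its odd and even parts are $I+K_-$ and $I-K_+$. The matrices $K_\pm$ have order $m-1$ and entries $(2\pi/n)k_\pm(\theta_j,\theta_l)$, where

$$k_-(\theta,\theta')=\frac1{2\pi\sqrt{f(\theta)f(\theta')}}\int(1-\tau^2)(1-t^n)\frac{ss'}{\Delta\Delta'}\,d\mu.$$

Primes refer to $\theta'$. The formula for $k_+$ has $\tau^2cc'$ in place of $ss'$.

The corresponding homogeneous kernels are $\Phi_\pm(\theta,\theta')=\int_0^\infty F_\pm(\theta,y)F_\pm(\theta',y)\,dy$, where

$$F_-(\theta,y)=\frac{\theta^{(3-p)/2}y^{(p-1)/2}}{\theta^2+y^2},\qquad F_+(\theta,y)=\frac y\theta\,F_-(\theta,y).$$

The estimates for $\mu$, together with (26), give

$$0\le k_\pm\le M\Phi_\pm,\qquad \frac{k_\pm}{\Phi_\pm}\to\frac{2\rho}{\pi^2}. \tag{27}$$

The limit holds whenever $\theta\to0$, $n\theta\to\infty$, and $\log(\theta'/\theta)$ stays bounded. In that range $1-t^n\to1$ for $\tau$ comparable to $\theta$.

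Regard $K_\pm$ as integral operators on $L^2(2\pi/n,\pi)$, by freezing their kernels on the cells $[\theta_j,\theta_{j+1})$. This preserves the nonzero eigenvalues and both statements in (27).

Now make the unitary change of variables $\theta=e^x$. The interval acquires length $\log(n/2)$. The kernels $F_-$ and $F_+$ become convolutions with $e^{zx}/(1+e^{2x})$, for $z=p/2$ and $z=1+p/2$ respectively. Their Fourier transforms are $\pi/(2\sin\frac\pi2(z+i\xi))$.

Hence $\Phi_\pm$ becomes convolution with a positive, continuous, exponentially decaying function $\varphi_\pm$. Let $W_\pm$ be convolution with $2\rho\pi^{-2}\varphi_\pm$ on our interval. The Fourier transform of its kernel is

$$\frac{\rho}{\cosh\pi\xi\pm\rho}. \tag{28}$$

*The comparison.* We claim that for each $\eta>0$, the difference $K_\pm-W_\pm$ is the sum of an operator of norm at most $\eta$ and an operator whose rank is bounded in $n$. Its kernel is dominated by $M\varphi_\pm(x-x')$. Split it into three symmetric parts.

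1. The part with $|x-x'|>r$ has small norm when $r$ is large, by the Schur test.
2. Next take $|x-x'|\le r$, with both points at distance more than $r'$ from the ends of the interval. This part has small norm when $r'$ is large, by the limit in (27) and the Schur test.
3. The rest has Hilbert–Schmidt norm bounded in $n$. It therefore has boundedly many eigenvalues outside any neighborhood of zero.

This proves the claim. The domination also shows that $\|B\|\le M$.

To pass from $B$ to $C^{-1/2}AC^{-1/2}$, we check that $\sigma_j/f(\theta_j)=1+O(1/|j|)$ for $0<|j|<m$. For T. Chan's circulant this ratio is $B_{jj}$, and the estimate follows from (27). For Strang's, (23) gives

$$\Big|\frac{\sigma_j}{f(\theta_j)}-1\Big|\le\frac1{s_j^2f(\theta_j)}\int\tau e^{-n\tau}d\mu\le M|j|^{-1-p}.$$

Discard the index $j=m$ and a fixed number of indices near zero. The remaining diagonal scaling is as close to $I$ as we wish. Up to small norm and bounded rank, the eigenvalues of $C^{-1}A$ away from 1 are therefore those of $I+W_-$ and $I-W_+$.

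*Proof of Theorem* 3(a). By (28), $0\le W_\pm\le\rho/(1\pm\rho)$. This gives the bounded counts for $x>\rho$.

For the other counts we use the theorem of Kac, Murdock, and Szegő [22]. Consider a real even convolution kernel that is integrable together with its Fourier transform $\psi$, acting on an interval of length $\Lambda$. If $\delta>0$ and $\{\psi=\delta\}$ has measure zero, then the number of eigenvalues above $\delta$ is

$$\frac\Lambda{2\pi}\,\big|\{\psi>\delta\}\big|+o(\Lambda).$$

By (28), both conditions in (a) correspond to $\rho/\cosh\pi\xi>x$. That set has length $(2/\pi)\operatorname{arccosh}(\rho/x)$. The length is continuous in $x$, so the small norm and bounded rank corrections do not affect (9). ∎

*Proof of Theorem* 3(b). Fix $x\in(\rho,1)$. For every $n$, at most $r=r(x)$ eigenvalues lie outside $[1/(1+x),1/(1-x)]$. All are at least $\frac17$, by Lemma 4. Removing them gives

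$$E_{q+r}\le\Big(\frac7{1-x}\Big)^r\chi_q\Big(\frac{1+x}{1-x}\Big).$$

Thus the step count is bounded in $n$. Take $q$th roots, let $q\to\infty$, and then let $x\downarrow\rho$. Since $(1+\rho)/(1-\rho)=\cot^2(\pi p/4)$, the upper limits in (10) are at most

$$\frac{\cot(\pi p/4)-1}{\cot(\pi p/4)+1}=\tan\frac{\pi(1-p)}4.$$

This finishes the case $p=1$.

For $p<1$, (9) shows that every subinterval of $[1/(1+\rho),1/(1-\rho)]$ contains eigenvalues when $n$ is large. Choose eigenvalues tending to the Chebyshev points of that interval. Then (14) gives

$$\liminf_{n\to\infty}E_q\ge\chi_q\big(\cot^2(\pi p/4)\big)\qquad\text{for every }q\ge1, \tag{29}$$

which is the matching lower bound. ∎

## 10. The experiments revisited.

The diagonals tested in [2] are completely monotone, since

$$(k+1)^{-p}=\frac1{\Gamma(p)}\int_0^1t^k\Big(\log\frac1t\Big)^{p-1}dt.$$

Also $a_k-a_{k+1}=p\int_{k+1}^{k+2}x^{-p-1}dx$. The ratio of the two differences in (7) is therefore at most $(m+2)/(2m+2)\le\frac23$. Theorem 2 applies with $\gamma=\frac13$ for all $p>0$ at once.

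Theorem 3 confirms the qualitative observation of Chan and Strang. For each of their values $p=1,\frac12,.01$ outside the Wiener class, the step count is bounded independently of $n$. At $p=1$ the convergence is still superlinear. At $p=\frac12$ the limiting factor is $\sqrt2-1$ per step.

Their count of nine or ten steps does not persist in the worst case. For $p=.01$ the eigenvalues eventually fill an interval reaching beyond $8000$, whereas the largest one they computed at $n=40$ was $5.596$. By (29), reducing the error by $10^{-8}$ takes more than 1200 steps for all sufficiently large even $n$. This concerns the energy norm and the worst right side. Their experiments measured residuals for random right sides, and we have not proved a lower bound in that setting.

Formula (9) explains why the growth is so hard to observe. At $p=.01$, asymptotically one new eigenvalue passes above 2 each time $n$ is multiplied by about 1800.

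## REFERENCES

[1] G. STRANG, *A proposal for Toeplitz matrix calculations*, Stud. Appl. Math., 74 (1986), pp. 171–176.

[2] R. H. CHAN AND G. STRANG, *Toeplitz equations by conjugate gradients with circulant preconditioner*, SIAM J. Sci. Statist. Comput., 10 (1989), pp. 104–119.

[3] R. H. CHAN AND M.-C. YEUNG, *Circulant preconditioners for Toeplitz matrices with positive continuous generating functions*, Math. Comp., 58 (1992), pp. 233–240.

[4] M.-C. YEUNG AND R. H. CHAN, *Circulant preconditioners for Toeplitz matrices with piecewise continuous generating functions*, Math. Comp., 61 (1993), pp. 701–718.

[5] D. POTTS AND G. STEIDL, *Preconditioners for ill-conditioned Toeplitz matrices*, BIT, 39 (1999), pp. 513–533.

[6] R. H. CHAN, A. M. YIP, AND M. K. NG, *The best circulant preconditioners for Hermitian Toeplitz systems*, SIAM J. Numer. Anal., 38 (2000), pp. 876–896.

[7] Y. LU AND C. M. HURVICH, *On the complexity of the preconditioned conjugate gradient algorithm for solving Toeplitz systems with a Fisher–Hartwig singularity*, SIAM J. Matrix Anal. Appl., 27 (2005), pp. 638–653.

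[8] W. W. CHEN, C. M. HURVICH, AND Y. LU, *On the correlation matrix of the discrete Fourier transform and the fast solution of large Toeplitz systems for long-memory time series*, J. Amer. Statist. Assoc., 101 (2006), pp. 812–822.

[9] T. F. CHAN, *An optimal circulant preconditioner for Toeplitz systems*, SIAM J. Sci. Statist. Comput., 9 (1988), pp. 766–771.

[10] I. E. KAPORIN, *New convergence results and preconditioning strategies for the conjugate gradient method*, Numer. Linear Algebra Appl., 1 (1994), pp. 179–210.

[11] O. AXELSSON AND G. LINDSKOG, *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math., 48 (1986), pp. 499–523.

[12] R. OBER, *Balanced realizations: canonical form, parametrization, model reduction*, Internat. J. Control, 46 (1987), pp. 643–670.

[13] A. V. MEGRETSKII, V. V. PELLER, AND S. R. TREIL, *The inverse spectral problem for self-adjoint Hankel operators*, Acta Math., 174 (1995), pp. 241–309.

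[14] B. BECKERMANN AND A. TOWNSEND, *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 1227–1248.

[15] B. BECKERMANN, D. KRESSNER, AND H. WILBER, *Compression properties for large Toeplitz-like matrices*, arXiv:2502.09823, 2025.

[16] S. C. POWER, *Hankel Operators on Hilbert Space*, Pitman, Boston, 1982.

[17] A. GREENBAUM, *Comparison of splittings used with the conjugate gradient algorithm*, Numer. Math., 33 (1979), pp. 181–193.

[18] B. SIMON, *Orthogonal Polynomials on the Unit Circle, Part* 1, American Mathematical Society, Providence, RI, 2005.

[19] H. WIDOM, *Toeplitz determinants with singular generating functions*, Amer. J. Math., 95 (1973), pp. 333–383.

[20] G. STRANG AND A. EDELMAN, *The Toeplitz-circulant eigenvalue problem* $Ax=\lambda Cx$, in Oakland Conference on PDE's, L. Bragg and J. Dettman, eds., Longmans, London, 1987.

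[21] W. FELLER, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., John Wiley, New York, 1971.

[22] M. KAC, W. L. MURDOCK, AND G. SZEGŐ, *On the eigenvalues of certain Hermitian forms*, J. Rational Mech. Anal., 2 (1953), pp. 767–800.
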